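\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{conjecture}[lemma]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\G}{\mathsf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Finding Planted Cliques Faster in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mardia, Asi and Chandrasekher showed that a $k$-clique planted in $G(n,\frac12)$ can be recovered in time $O((n/k)^3\log^3 n+n\log n)$ once $k^2\ge 93\,n\ln n$. For $\sqrt n\ll k\ll\sqrt{n\log n}$ they saved a factor of roughly $e^{k^2/24n}$ over reading the whole graph. We improve both results and cover the range between them. For all $C\sqrt n\le k\le n/\log n$, we recover the clique with any prescribed constant probability in time
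\[
O\Big((n/k)^3\big(1+\sqrt n\,e^{-k^2/n}\big)+n\Big).
\]
This removes every logarithmic factor and multiplies the exponent of the saving by $24$. The bound is truly subquadratic for $k^2=cn\ln n$, however small the constant $c>0$. With fast matrix multiplication the time is $O((n/k)^3+n)$ for every $c>1/5$. For every $c>0$, that many queries suffice in polynomial time.

We also remove the rectangularity assumption from their lower bound. Under the Planted Clique Conjecture at edge density $\frac12$, every efficient non-adaptive test needs $(n/k)^{3-o(1)}$ queries. Under the $o(\sqrt n)$ form of the conjecture it needs $\Omega((n/k)^3)$. This answers a question of Mardia, Verchand and Wein.
\end{abstract}

\section{Introduction}

In the planted clique problem, $k$ random vertices of $G(n,\frac12)$ are joined into a clique, and the task is to find them. When $k$ is at least a large constant times $\sqrt n$, this can be done in time $O(n^2)$ \cite{FR10,DGP14}. Mardia, Asi and Chandrasekher \cite{MAC20} observed that for larger cliques most of the graph need not be read.

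Their running time is $n^{2-o(1)}$ for $\sqrt n\ll k\ll\sqrt{n\log n}$, and $\widetilde O((n/k)^3+n)$ for $k\ge 8\sqrt{n\log_2 n}$. They asked whether the jump between these bounds reflects a threshold or whether smaller cliques admit faster algorithms. They also proved a conditional lower bound for non-adaptive algorithms whose queries form a rectangle. Two questions guide this paper.

\begin{enumerate}
\item \emph{How quickly can the running time fall as $k$ grows past $\sqrt n$?}
\item \emph{Does the lower bound depend on the shape of the query set?}
\end{enumerate}

\subsection{Our Contribution}

Throughout, $\log$ is the natural logarithm and
\[
p=k/n,\qquad \mu=k/\sqrt n,\qquad \lambda=\mu^2=k^2/n .
\]

\textbf{Algorithms:}

Our main result is Theorem~\ref{thm:main}. It gives the single bound
\begin{equation}\label{eq:main}
O\Big((n/k)^3\big(1+\sqrt n\,e^{-\lambda}\big)+n\Big)
\end{equation}
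for all $C\sqrt n\le k\le n/\log n$, and it does better for $\lambda=\Theta(\log n)$ by using fast matrix multiplication. The table compares running times up to constant factors, with $c$ fixed.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Clique size & \cite{MAC20} & Theorem~\ref{thm:main}\\\hline
$1\ll\lambda\ll\log n$ & $n^2\lambda^{-1}e^{-\lambda/24}$ & $n^2\lambda^{-3/2}e^{-\lambda}$\\
$\lambda=c\log n$, \ $0<c<1/10$ & no bound stated & $n^{2-c}$\\
$\lambda=c\log n$, \ $1/10\le c\le 1/5$ & no bound stated & $n^{1.58}$\\
$\lambda=c\log n$, \ $1/5<c<64/\log 2\approx92.3$ & no bound stated & $(n/k)^3$\\
$8\sqrt{n\log_2 n}\le k\le n/\log n$ & $(n/k)^3\log^3n+n\log n$ & $(n/k)^3+n$
\end{tabular}
\end{center}

At $\lambda=c\log n$, the exponent of $n$ in \eqref{eq:main} is $\max\{2-c,\frac32\}$, so the jump in the upper bounds disappears. Recovery needs $\Omega(n)$ queries \cite{RS20}, so for $n^{2/3}\le k\le n/\log n$ our time is optimal up to a constant factor.

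The failure probability may be any constant $\eps>0$. When $\lambda\to\infty$, letting $\eps$ decrease slowly makes it $o(1)$ at the price of an arbitrarily slowly growing factor in the time.

\textbf{Impossibility Results:}

Theorem~\ref{thm:lb} extends the lower bound of \cite{MAC20} from rectangles to arbitrary non-adaptive query sets, under the same conjecture. It holds when the clique has size exactly $k$, whereas the earlier result needs a binomially distributed size. If cliques of size $o(\sqrt n)$ are hard to detect, the bound loses no polynomial or logarithmic factor.

\subsection{Open problems}

\begin{enumerate}
\item We do not obtain time $O(n^{2-\delta})$ for $\lambda=o(\log n)$, and our exponents for $\lambda=c\log n$ with small $c$ need not be optimal.
\begin{quote}\emph{For which $c$ is time $O((n/k)^3)$ possible?}\end{quote}
\item Our algorithms are adaptive, so Theorem~\ref{thm:lb} does not apply to them.
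\begin{quote}\emph{Does Theorem~\ref{thm:lb} hold for adaptive tests, with its hypotheses unchanged?}\end{quote}
\end{enumerate}

\section{Related work}

Ku\v cera \cite{Kuc95} found the clique from the vertex degrees when $k\ge C\sqrt{n\log n}$. Alon, Krivelevich and Sudakov \cite{AKS98} reached $k=\Omega(\sqrt n)$. We use their idea of passing to the common neighbourhood of a few clique vertices. Algorithms with linear or nearly linear running time appear in \cite{FR10,DGP14,DM15}. Kunisky and Mao \cite{KM26} recently used fast matrix multiplication to improve the tradeoff at $k=\Theta(\sqrt n)$, for running times of $n^2$ and above. The best sublinear running times we know of are those of \cite{MAC20}.

With unlimited computation, R\'acz and Schiffer \cite{RS20} determined the query complexity up to logarithmic factors. See \cite{HMP21,Hul26} for other planted subgraphs. Mardia, Verchand and Wein \cite{MVW24} proved an $(n/k)^{3-o(1)}$ lower bound for low-degree polynomials of non-adaptive queries. They asked for the same conclusion for all efficient non-adaptive algorithms under the Planted Clique Conjecture. Like them, we classify vertices by how many queries touch them.

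Several of our ingredients come from elsewhere. The plan of filtering by degree, calling \cite{FR10} and then completing the clique is from \cite{MAC20}. Sequential tests are known to remove a logarithm from the search for a rare biased coin \cite{CK14,JHR16}, and Grossman and Moshkovitz \cite{GM16} applied such searches to dense graph problems. Thresholding at twice the signal mean is familiar from sparse mixture detection \cite{Ing97,DJ04}. Matrix multiplication is used to find correlated vectors in \cite{Val15}, and inner products of adjacency rows are used for semirandom cliques in \cite{BBKS24}.

\section{Our techniques}

\subsection{Algorithms}

This subsection gives intuition only. The proofs are in Section~\ref{sec:algs}.

\subsubsection{Large cliques}

\begin{quote}
\textsc{Peel} (Algorithm~\ref{alg:peel}) extends $s$ clique vertices to the whole clique, provided $2^s\lambda$ is a large multiple of $(s+1)\log n$. For $\lambda\ge1200\log n$ it needs no starting vertices.
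\end{quote}

Sampling from the row of a vertex is like tossing a coin. A $p$ fraction of the coins have bias about $p$, and a sequential test finds one of them in $O(p^{-3})$ tosses. Collecting $\log n$ clique vertices in this way would cost a logarithm. Instead, whenever we find a clique vertex we delete its non-neighbours. This roughly doubles the density of the clique, so the costs of the searches form a geometric series.

\subsubsection{Small cliques}

\begin{quote}
\textsc{Screen-And-Solve} (Algorithm~\ref{alg:small}) runs in time $O(n^2\lambda^{-3/2}e^{-\lambda})$ for $C\le\lambda\le\frac14\log n$.
\end{quote}

A normalised degree is approximately $\mathcal N(\mu,1)$ in the clique and $\mathcal N(0,1)$ outside it. Examine $N$ vertices and keep those whose normalised degree exceeds $\mu+x$. About $k'=pNe^{-x^2/2}$ clique vertices and $n'=Ne^{-(\mu+x)^2/2}$ others remain, and
\[
k'^2/n'=p^2N\,e^{\lambda-(x-\mu)^2/2}.
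\]
The remaining instance is easy when this ratio is a large constant. The filter of \cite{MAC20} keeps typical clique vertices. The best choice is $x=\mu$, which discards almost all of them.

\subsubsection{Cliques of size $\Theta(\sqrt{n\log n})$}

\begin{quote}
\textsc{Screen-And-Correlate} (Algorithm~\ref{alg:mid}) can work with only $O(1/p)$ screened vertices, for any $\lambda=\Theta(\log n)$.
\end{quote}

Now only constantly many clique vertices pass the filter, possibly along with polynomially many others. The edges among them cannot reveal the clique. However, we have read their entire rows, and two clique rows have inner product about $k$. Join two survivors when their inner product is nearly that large. For $\lambda=c\log n$ this auxiliary graph has edge density about $n^{-c/2}$, so a clique of sufficiently large constant size stands out. Such a clique is enough to start \textsc{Peel}.

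\subsection{Impossibility results}

Definitions and conjectures are collected in Section~\ref{sec:notation}. Among $Q$ queries, at most $2Qp$ vertices are touched more than $1/p$ times. When $Q\ll p^{-3}$, these vertices span a hard instance. The next lemma shows that all the other answers can be replaced by coin flips.

\begin{lemma}\label{lem:light}
Let $k\ge1+\log n$. Fix a set of $Q$ vertex pairs, let $d_u$ be the number containing $u$, and label the vertices so that $d_1\ge\dots\ge d_n$. Let $m$ be an integer with $2Qp\le m\le n$. Let $P$ be the law of the answers under $\G(n,\frac12,k)$. Obtain $P'$ by replacing every answer on a pair not contained in $[m]$ with an independent fair bit. Then $d_{\rm TV}(P,P')\le2\sqrt{Qp^3}$.
\end{lemma}

\begin{proof}
Let $I_u$ indicate that $u$ is in the clique. Let $F_u$ be the set of $v<u$ for which $\{u,v\}$ is queried, and let $Z_u$ be the vector of these answers. By the chain rule and convexity of relative entropy,
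\[
D(P\|P')\le\sum_{u>m}\E\,D\big(\mathrm{Law}(Z_u\mid Z_{<u},I_{<u})\,\big\|\,\mathrm{Unif}\big).
\]
Given $I_{<u}$, the pair $(I_u,Z_u)$ is independent of $Z_{<u}$, and $I_u=1$ with probability
\[
\pi_u=\frac1{r_u}\Big(k-\sum_{v<u}I_v\Big)=\frac1{r_u}\sum_{v\ge u}I_v,\qquad r_u=n-u+1 .
\]
If $I_u=0$, then $Z_u$ is uniform. If $I_u=1$, then $j_u=\sum_{v\in F_u}I_v$ of its coordinates are fixed and the rest are uniform. The $\chi^2$-divergence of this mixture from uniform is $\pi_u^2(2^{j_u}-1)$, and it bounds the relative entropy.

Expand $2^{j_u}-1=\sum_{\emptyset\ne S\subseteq F_u}\prod_{v\in S}I_v$. Any $i$ distinct vertices all lie in the clique with probability at most $p^i$. Hence
\[
\E\big[\pi_u^2(2^{j_u}-1)\big]\le\Big(p^2+\frac p{r_u}\Big)\big((1+p)^{d_u}-1\big)\le2pd_u\Big(p^2+\frac p{r_u}\Big),
\]
where the last step uses $d_u\le2Q/m\le1/p$ for $u>m$. Since $d_u$ is non-increasing and $1/r_u$ is increasing, Chebyshev's sum inequality gives $\sum_ud_u/r_u\le2Q(1+\log n)/n$. Therefore
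\[
D(P\|P')\le4Qp^3\Big(1+\frac{1+\log n}k\Big)\le8Qp^3,
\]
and Pinsker's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:lb}
Let $k=\Omega(\sqrt n)$ and $k=o(n)$. Consider non-adaptive tests of size $\mathrm{poly}(n/k)$ that make $Q$ queries.
\begin{enumerate}
\item[(a)] Under Conjecture~\ref{conj:pc}, if $Q=O((n/k)^{3-\delta})$ for a constant $\delta>0$, the advantage is $o(1)$.
\item[(b)] Under Conjecture~\ref{conj:sharp}, if $Q=o((n/k)^3)$, the advantage is $o(1)$.
\end{enumerate}
\end{theorem}

For $k\le n^{1-\Omega(1)}$ this covers all non-adaptive tests of size $\mathrm{poly}(n)$.

\begin{proof}
Suppose the advantage is at least $\eta>0$ for infinitely many $n$. By averaging we may fix the query set. Label the vertices as in Lemma~\ref{lem:light} and put $m=\lceil\max\{2Qp,\,p^{-3/2}\}\rceil$. Then $m=o(p^{-2})$, so $m\le n$ for large $n$.

Given a graph on $[m]$, run the test, answering queries inside $[m]$ from that graph and all other queries with fair bits. This procedure has size $\mathrm{poly}(m)$. On $\G(m,\frac12)$ the answers have exactly the null law. On $\G(m,\frac12,\kappa)$, with $\kappa$ distributed as $|K\cap[m]|$, they have law $P'$. By Lemma~\ref{lem:light}, the advantage averaged over $\kappa$ is at least $\eta-o(1)$.

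Since $\mathrm{Var}\,\kappa\le\E\kappa=pm\to\infty$, we have $\kappa\le2pm$ with probability $1-o(1)$. So some fixed $\kappa\le2pm$ gives advantage at least $\eta-o(1)$. Fix the coins as well, and pass to a subsequence on which $m$ strictly increases.

In case (b), $pm=o(\sqrt m)$, which contradicts Conjecture~\ref{conj:sharp}. In case (a) we may assume $\delta\le\frac12$. Then $m=O(p^{-2+\delta})$, so $pm=O(m^{1/2-\delta/4})$, which contradicts Conjecture~\ref{conj:pc}.
\end{proof}

\section{On the fixed-size and iid variants}

The lower bound of \cite{MAC20} is stated for the iid model, in which each vertex joins the clique independently with probability $p$. Theorem~\ref{thm:lb} holds there too. In Lemma~\ref{lem:light} one then has $\pi_u=p$, so the term $p/r_u$ is absent, and the rest of the argument is unchanged. Thus Theorem~\ref{thm:lb} contains the earlier bound. Our algorithms are analysed in the fixed-size model and take $k$ as input.

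\section{Notation and Technical Definitions}\label{sec:notation}

\begin{definition}[Graph distributions]
$\G(n,\frac12)$ is the uniform distribution on graphs with vertex set $[n]$. To sample $\G(n,\frac12,k)$, draw such a graph and add all edges inside a uniformly random $k$-set $K$.
\end{definition}

We write $A_{uv}=1$ for an edge, $A_{uv}=-1$ for a non-edge, and $A_{uu}=0$. For $S\subseteq[n]$ let
\[
\Gamma(S)=\{v:\ A_{uv}\ge0\text{ for all }u\in S\}.
\]
If $S\subseteq K$, then $K\subseteq\Gamma(S)$. A \emph{sign} is a uniform element of $\{\pm1\}$. We take $n$ sufficiently large, and ``with high probability'' means with probability $1-o(1)$. Implied constants may depend on fixed parameters such as $\eps$ and $c$, but not on $n$ or $k$.

\begin{definition}[Non-adaptive test]
A non-adaptive test chooses a set of vertex pairs independently of the graph and applies a possibly randomized circuit to the answers. Its size is the size of the circuit. Its advantage is its acceptance probability on $\G(n,\frac12,k)$ minus that on $\G(n,\frac12)$.
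\end{definition}

\begin{conjecture}[Planted Clique Conjecture]\label{conj:pc}
For every $\delta>0$ and every $\kappa=O(m^{1/2-\delta})$, circuits of size $\mathrm{poly}(m)$ have advantage $o(1)$ in distinguishing $\G(m,\frac12,\kappa)$ from $\G(m,\frac12)$.
\end{conjecture}

\begin{conjecture}[Sharp form; see, e.g., \cite{BB20}]\label{conj:sharp}
The same holds for every $\kappa=o(\sqrt m)$.
\end{conjecture}

We state the conjectures non-uniformly. This matches \cite{MAC20}, where there is one algorithm for each input size and the best query set is built into it.

\subsection{Model of Computation}

Each of the following takes unit time: reading an entry of $A$, accessing an array, drawing a uniform array index, and doing arithmetic on $O(\log n)$-bit numbers.

Some stages of our algorithms have bounds on their expected time. We abort such a stage after $1/\eps$ times its bound, which adds at most $\eps$ to the failure probability. As $\eps$ is arbitrary, it suffices to prove a failure probability of at most an absolute constant times $\eps$.

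\section{Algorithms}\label{sec:algs}

\subsection{Clique completion from few vertices}

\begin{algo}[\textsc{Peel}$(S)$]\label{alg:peel}
Set $\Gamma=\Gamma(S)$. While $|\Gamma|>k$, perform the following \emph{trial}, with $\rho=k/|\Gamma|$.
\begin{enumerate}
\item Draw $u$ uniformly from $\Gamma$.
\item Draw $v_1,v_2,\dots,v_{|\Gamma|}$ independently and uniformly from $\Gamma$, one at a time. Abandon the trial as soon as $\sum_{i\le j}(A_{uv_i}-\rho/2)<-4/\rho$ for some $j$.
\item If the trial was not abandoned, compute $D(u)=\sum_{v\in\Gamma}A_{uv}$. If $D(u)\ge k/2$, \emph{accept} $u$ and delete from $\Gamma$ every $v$ with $A_{uv}=-1$.
\end{enumerate}
When the loop ends, return $\Gamma$.
\end{algo}

\begin{lemma}\label{lem:peel}
Let $k\ge\sqrt n$, and let the integer $s\ge0$ satisfy
\begin{equation}\label{eq:seed}
2^s\lambda\ge400(s+3)\log n .
\end{equation}
With probability $1-O(1/n)$, the graph has the following property. For every $S\subseteq K$ of size $s$, \textsc{Peel}$(S)$ returns $K$ almost surely, in expected time $O(p^{-3}+(s+1)n+k\log n)$.
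\end{lemma}

The guarantee holds for all $S$ at once, so $S$ may depend on the graph.

\begin{proof}
Fix a graph with properties (P1) and (P2) of Lemma~\ref{lem:quasi}.

\textbf{Correctness Analysis:} Suppose $\Gamma=\Gamma(S')$ with $S\subseteq S'\subseteq K$, as is true initially. By (P1) and (P2),
\[
D(u)\ge k-1-k/10\ge0.8k\quad(u\in K),\qquad D(u)\le0.2k\quad(u\in\Gamma\setminus K).
\]
(For $u\in S'$ we simply have $D(u)=|\Gamma|-1$.) So only clique vertices are accepted, and $\Gamma$ keeps this form. In particular $K\subseteq\Gamma$ throughout, and $\Gamma=K$ at termination.

\textbf{Runtime Analysis:} Computing $\Gamma(S)$ takes time $O((s+1)n)$. A trial takes time proportional to its number of draws, because its last step runs only after $|\Gamma|$ draws. Let $Z_j=\sum_{i\le j}(A_{uv_i}-\rho/2)$.

If $u\notin K$, the increments of $Z_j$ have mean at most $-0.3\rho$, and the final value is at least $-4/\rho-3/2$. By Wald's identity the expected number of draws is $O(\rho^{-2})$.

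If $u\in K$, the increments have mean at least $0.3\rho$ and lie in an interval of length $2$. By Hoeffding's lemma, $\exp(-0.6\rho Z_j)$ is a supermartingale. By Ville's inequality the trial is abandoned with probability at most $e^{-2.4}<0.1$. Otherwise $u$ is accepted.

Call the trials up to and including the next acceptance a \emph{round}. Each trial has expected cost $O(\rho^{-2}+\rho|\Gamma|)$ and ends the round with probability at least $0.9\rho$. Write $f=|\Gamma\setminus K|\le n$. Since $\rho^{-3}=(1+f/k)^3\le4+4fn^2/k^3$, the expected cost of the round is
\[
O(\rho^{-3}+|\Gamma|)=O\big(k+f(1+n^2/k^3)\big).
\]
The accepted vertex equals any given member of $K$ with probability at most $1/(0.9k)$. By (P1), a vertex outside $K$ has at most $0.55k$ neighbours in $K$, so it survives the round with probability less than $2/3$. After $i$ rounds we therefore have $\E f\le n(2/3)^i$. These expectations sum to at most $3n$, and the expected number of rounds is at most $\sum_i\min\{1,n(2/3)^i\}=O(\log n)$. Summing the costs gives the claim.
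\end{proof}

\subsection{Sequential screening}

\begin{algo}[\textsc{Screen}$(N,x)$]\label{alg:screen}
Let $w=n-N$, $W=[w]$ and $U=[n]\setminus W$. For each $u\in U$, compute $X_u(j)=\sum_{v\le j}A_{uv}$ for $j=1,\dots,w$ in turn, and discard $u$ as soon as $X_u(j)<pj/2-2/p$. Return the set $R$ of vertices that are never discarded and satisfy $X_u(w)\ge(\mu+x)\sqrt n$.
\end{algo}

We use this routine under the conditions
\begin{equation}\label{eq:cond}
1\le\lambda\le1200\log n,\qquad1\le x\le\sqrt{\log n},\qquad N(\mu+x)^2\le n .
\end{equation}
Let $\ell=|K\cap U|$ and $r=|W\setminus K|$. Call $K$ \emph{regular} if $pN/2\le\ell\le2pN$ and $|K\cap[j]|\ge pj-n^{1/3}$ for all $j\le n$. By Chebyshev's inequality and Hoeffding's inequality for sampling without replacement,
\begin{equation}\label{eq:reg}
\Prob(K\text{ is not regular})\le\frac4{pN}+ne^{-2n^{2/3}/k}=\frac4{pN}+o(1).
\end{equation}

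\begin{lemma}\label{lem:screen}
There are absolute constants $0<a<1<b$ such that the following holds. Assume \eqref{eq:cond} and condition on a regular $K$. Then \textsc{Screen} has expected time $O(Np^{-2})$, the events $\{u\in R\}$ are independent, and:
\begin{enumerate}
\item[(i)] each $u\in U\setminus K$ lies in $R$ with probability at most $b\,e^{-(\mu+x)^2/2}/(\mu+x)$;
\item[(ii)] each $u\in U\cap K$ lies in $R$ with the same probability $\alpha$, where
\[
a\,e^{-x^2/2}/x\le\alpha\le b\,e^{-x^2/2}/x\qquad\text{and}\qquad\Prob\big(X_u(w)\ge(\mu+x)\sqrt n\big)\le2\alpha .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Runtime Analysis:} For $u\notin K$, the walk $X_u(j)-pj/2$ has drift $-p/2$, and it is at least $-2/p-3/2$ when we stop reading the row. By Wald's identity we read at most $7p^{-2}$ entries in expectation. The clique rows have at most $n\ell\le2\lambda p\cdot Np^{-2}$ entries in total, and $\lambda p=o(1)$.

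\textbf{Correctness Analysis:} Given $K$, the rows of the $U\times W$ submatrix are independent. Part (i) follows from Fact~\ref{fact:tail}, since $w\le n$.

For $u\in K$ write $X_u(j)=|K\cap[j]|+Y_u(j)$, where $Y_u(j)$ is a sum of $|[j]\setminus K|$ independent signs. The final test asks that $Y_u(w)\ge z\sqrt r$, where $z=(x\sqrt n+\ell)/\sqrt r$. Regularity gives $\ell\le pN+n^{1/3}$. Also $r\ge n-N-k\ge n/2$. Using $(1-y)^{-1/2}\le1+y$ for $0\le y\le\frac12$, and then \eqref{eq:cond},
\[
x\le z\le\Big(x+\frac{\mu N}n+n^{-1/6}\Big)\Big(1+\frac Nn+p\Big)\le x+\frac{2(\mu+x)N}n+3n^{-1/6}\le x+\frac3x .
\]
By Fact~\ref{fact:tail}, the final test holds with probability $\Theta(e^{-x^2/2}/x)$, with absolute constants.

Since $n^{1/3}\le1/p$, discarding $u$ requires $Y_u(j)<-pj/2-1/p$ for some $j$. The supermartingale $\exp(-pY_u(j)-p^2j/2)$ would then exceed $e$, which has probability at most $1/e$. Both ``never discarded'' and the final test are increasing events in the row of $u$. By Harris's inequality, $\alpha$ is at least $1-1/e>\frac12$ times the probability of the final test. This proves (ii).
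\end{proof}

\subsection{An $O((n/k)^3\sqrt n\,e^{-k^2/n})$ algorithm for cliques of size $C\sqrt n\le k\le\frac12\sqrt{n\log n}$}

Let $C_0$ be the constant in Fact~\ref{fact:fr}. Given $\eps\in(0,1)$, put $t=\lceil\log_3(1/\eps)\rceil$ and $B=64bt^2C_0^2/a^2$.

\begin{algo}[\textsc{Screen-And-Solve}]\label{alg:small}\leavevmode
\begin{enumerate}
\item Compute $R=\textsc{Screen}(N,\mu)$ with $N=\lceil B\mu p^{-2}e^{-\lambda}\rceil$.
\item Assign each vertex of $R$ independently and uniformly to one of $t$ parts. Order each part at random and run the algorithm of Fact~\ref{fact:fr} on the graph it induces.
\item For each output with at least $s=\lceil\log n\rceil$ vertices, run \textsc{Peel} on $s$ of them, with the time limit given by Lemma~\ref{lem:peel}. Return any result that is a clique of size $k$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:small}
For each $\eps>0$ there is a constant $C$ such that, for $C\sqrt n\le k\le\frac12\sqrt{n\log n}$, Algorithm~\ref{alg:small} with suitable constants returns $K$ with probability at least $1-\eps$ in time $O(p^{-3}\sqrt n\,e^{-\lambda})$.
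\end{theorem}

\begin{proof}
We have $N(2\mu)^2\le8B\mu e^{-\lambda}n\le n$ for large $C$, so \eqref{eq:cond} holds. Also $pN\ge\sqrt n\,e^{-\lambda}\ge n^{1/4}$, so $K$ is regular with high probability. In what follows we analyse the screening conditionally on a regular $K$.

\textbf{Runtime Analysis:} Screening costs $O(Np^{-2})=O(p^{-3}\sqrt n\,e^{-\lambda})$, because $\mu/p=\sqrt n$. The second step costs $O(N^2)$, which is no larger since $N\le n/\lambda=p^{-2}$. The third step, including the checks, costs $O(p^{-3}+n\log n+k^2)=O(p^{-3})$.

\textbf{Correctness Analysis:} Put $M=p^{-1}e^{-3\lambda/2}$, so that $M\ge n^{1/8}/\mu$. Let part $i$ have $n_i$ vertices, of which $k_i$ lie in $K$. By Lemma~\ref{lem:screen}, both $k_i$ and $|R\setminus K|$ are sums of independent indicators, and
\[
\E k_i=\ell\alpha/t\ge aBM/(2t),\qquad\E|R\setminus K|\le bBM^2 .
\]
With high probability, then, every $k_i\ge aBM/(4t)\ge s$ and $|R\setminus K|\le2bBM^2$. In that case
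\[
\frac{k_i^2}{n_i}\ge\frac12\min\Big\{k_i,\ \frac{a^2B}{32bt^2}\Big\}\ge C_0^2 .
\]
Screening reads no pair inside $U$. Hence, given $K$ and the parts, the randomly ordered induced graphs are independent with laws $\G(n_i,\frac12,k_i)$. By Fact~\ref{fact:fr}, at least one call returns its planted clique, except with probability $3^{-t}\le\eps$.

Our $s$ satisfies \eqref{eq:seed}. By Lemma~\ref{lem:peel}, the run of \textsc{Peel} for the first successful call returns $K$ within its time limit, except with probability $\eps+o(1)$. By (P3) of Lemma~\ref{lem:quasi}, no other set passes the final check.
\end{proof}

\subsection{An inner-product algorithm for cliques of size $k=\Theta(\sqrt{n\log n})$}

Fix constants $c\in(0,1)$ and $\xi\in[0,1)$ such that $\beta>0$, where
\[
\beta=\frac{1-c}2-\xi\sqrt c,\qquad h=\sum_{j\ge0}\max\Big\{\beta-\frac{jc}2,\,0\Big\}.
\]
Fix an integer $s>1+4\beta/c$ with $2^sc\ge400(s+3)$. Let $B$ be a sufficiently large constant depending on $s$ and $\eps$. Set
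\[
x=1+\xi\sqrt{\log n},\qquad\nu=\mu-\sqrt\mu,\qquad L=p^{-1}x\,e^{-\lambda/2-\mu x}.
\]
For $u\in U$, let $A_u\in\{\pm1\}^W$ be the row of $u$ restricted to $W$.

\begin{algo}[\textsc{Screen-And-Correlate}]\label{alg:mid}\leavevmode
\begin{enumerate}
\item Compute $R=\textsc{Screen}(N,x)$ with $N=\lceil Bp^{-1}xe^{x^2/2}\rceil$, storing the rows $A_u$ for $u\in R$.
\item Form the graph $H$ on $R$ that joins distinct $u,u'$ when $\langle A_u,A_{u'}\rangle\ge\nu\sqrt n$.
\item List the cliques of $H$ of sizes $1,\dots,s$ by trying to extend each listed clique with each vertex of $R$. Take any clique $S$ of size $s$ and return \textsc{Peel}$(S)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:mid}
Fix $\eps,\gamma>0$, and let $\theta\in[2,3]$ be such that $m\times m$ matrices with entries in $\{0,\pm1\}$ can be multiplied in time $O(m^\theta)$. Let $c\log n\le\lambda\le1200\log n$. Then $L\le n^\beta$, and with probability at least $1-\eps$, Algorithm~\ref{alg:mid} returns $K$ using $O(p^{-3}xe^{x^2/2})$ queries and time
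\[
O\big(p^{-3}xe^{x^2/2}+n(1+L)^{\theta-1}+n^{\beta+h+\gamma}\big).
\]
\end{theorem}

\begin{proof}
From $\lambda\ge c\log n$ we get $L\le n^\beta xe^{-\mu}/\mu\le n^\beta$. Since $N=n^{(1+\xi^2)/2+o(1)}$, condition \eqref{eq:cond} holds. Since $pN\ge B$, \eqref{eq:reg} shows that $K$ is regular except with probability $\eps$. Steps 1--3 are conditional on a regular $K$.

\textbf{Correctness Analysis:}

\textbf{Step 1.} By Lemma~\ref{lem:screen}, $|R\cap K|$ is binomial with mean $\ell\alpha\in[aB/2,\,4bB]$. For large $B$ it is at least $s$, except with probability $\eps$. Also $Ne^{-(\mu+x)^2/2}\le2BL$, so $\E|R|=O(1+L)$. By Markov's inequality, $|R|=O(1+L)$ except with probability $\eps$.

\textbf{Step 2.} We show that $R\cap K$ is a clique of $H$ with high probability. For distinct $u,u'\in U\cap K$, write $\langle A_u,A_{u'}\rangle=k-\ell+Z$, where $Z$ is the inner product over $W\setminus K$.

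Condition on the sums $Y,Y'$ of the two rows over $W\setminus K$, at values for which both rows pass the final test of \textsc{Screen}. Then $Y,Y'>0$, and on $W\setminus K$ the rows are independent and uniform subject to these sums. Thus $\E Z=YY'/r\ge0$. Moreover, $Z$ is a constant plus four times the number of positions in $W\setminus K$ where both rows equal $1$. That number is hypergeometric, so $\mathrm{Var}\,Z\le4r\le4n$.

Since $\ell\le2pN\le\sqrt n$, an inner product below $\nu\sqrt n$ forces $Z<-\frac12\sqrt{\mu n}$. By Chebyshev's inequality this has conditional probability at most $16/\mu$. Both final tests hold with probability at most $(2\alpha)^2$. So the expected number of pairs in $R\cap K$ that are not joined in $H$ is $O((\ell\alpha)^2/\mu)=o(1)$.

\textbf{Step 3.} We count the other cliques of $H$. Call $T\subseteq U$ \emph{balanced} if $|\langle A_u,\mathbf1\rangle|$ and $|\langle A_u,A_{u'}\rangle|$ are at most $\sqrt n\log n$ for all $u\in T$ and $u'\in T\setminus\{u\}$. Each of these inner products is a sum of at most $n$ independent signs plus a shift of at most $k=O(\sqrt{n\log n})$. By Hoeffding's inequality, $U$ is balanced with high probability, and then so is every subset.

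Fix $T\subseteq U$ of size $j<s$, and condition on its rows, assuming that $T$ is balanced. Let $u\in U\setminus(K\cup T)$, and put
\[
g=(\mu+x)\mathbf1+\nu\sum_{v\in T}A_v,\qquad\sigma=(\mu+x)^2+j\nu^2 .
\]
Balance gives $\|g\|^2\le\sigma n+O(\sqrt n\log^2n)$. If $u$ lies in $R$ and is joined in $H$ to all of $T$, then $\langle A_u,g\rangle\ge\sigma\sqrt n$. The row $A_u$ is uniform and independent of $g$. Markov's inequality applied to $\exp(\langle A_u,g\rangle/\sqrt n)$ therefore bounds the probability of this event by
\[
\exp\big(\|g\|^2/(2n)-\sigma\big)\le2e^{-\sigma/2}.
\]
The expected number of such $u$ is thus at most $4BLe^{-j\nu^2/2}\le n^{\beta-jc/2+o(1)}$.

Now build a clique by choosing its vertices in $K$ first and then adding the others one at a time. For $0\le i\le q\le s$, the expected number of balanced $q$-cliques of $H$ with exactly $i$ vertices in $K$ is at most
\begin{equation}\label{eq:count}
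(\ell\alpha)^i\prod_{j=i}^{q-1}n^{\beta-jc/2+o(1)}.
\end{equation}
Here $(\ell\alpha)^i=O(1)$. For $q=s>i$, the exponent of $n$ tends to $(s-i)\big(\beta-c(i+s-1)/4\big)$, which is negative by the choice of $s$. So with high probability every $s$-clique of $H$ lies in $K$.

\textbf{Step 4.} By Steps 1--3, the algorithm finds a set $S\subseteq K$ of size $s$. Condition \eqref{eq:seed} holds, so Lemma~\ref{lem:peel} shows that it returns $K$.

\textbf{Runtime Analysis:} Only \textsc{Screen} and \textsc{Peel} make queries. They cost $O(Np^{-2})=O(p^{-3}xe^{x^2/2})$ and $O(p^{-3})$ respectively. Splitting $W$ into blocks of size $|R|$, we compute all inner products in time $O(n|R|^{\theta-1})$. The bound \eqref{eq:count} never exceeds $n^{h+o(1)}$. So with high probability $H$ has at most $n^{h+\gamma}$ cliques of size at most $s$. Extending one of them costs $O(|R|)=O(n^\beta)$.
\end{proof}

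\subsection{A bound for all clique sizes}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\eps>0$, and let $k\le n/\log n$. Given $k$ and a graph from $\G(n,\frac12,k)$, the planted clique can be recovered with probability at least $1-\eps$ within each of the following bounds.
\begin{enumerate}
\item[(a)] If $k\ge C\sqrt n$, where $C$ depends only on $\eps$: time
\[
O\Big((n/k)^3\big(1+\sqrt n\,e^{-k^2/n}\big)+n\Big),
\]
without fast matrix multiplication.
\item[(b)] If $k^2\ge cn\log n$ for a constant $c>1/5$: time $O((n/k)^3+n)$.
\item[(c)] If $k^2\ge\frac1{10}n\log n$: time $O(n^{1.58})$.
\item[(d)] If $k^2\ge cn\log n$ for a constant $c>0$: polynomial time and $O((n/k)^3+n)$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\lambda\ge1200\log n$, then \eqref{eq:seed} holds with $s=0$, and \textsc{Peel}$(\emptyset)$ proves all four parts. So assume $\lambda\le1200\log n$. Then $p^{-3}=n^{3/2-o(1)}$.

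(a) For $\lambda\le\frac14\log n$, use Theorem~\ref{thm:small}. Otherwise use Theorem~\ref{thm:mid} with $c=\frac14$, $\xi=0$, $\theta=3$ and $\gamma$ small. Then $x=1$ and $\beta+h=\frac98$, and
\[
nL^2=np^{-2}e^{-\lambda-2\mu}=\mu e^{-2\mu}\cdot p^{-3}\sqrt n\,e^{-\lambda}\le p^{-3}\sqrt n\,e^{-\lambda}.
\]

(b) We may assume $c<1$. Take $\xi=0$, so that $\beta<0.4$ and $h\le0.4+0.3+0.2+0.1=1$. By Fact~\ref{fact:mm} we can choose $\theta$ so close to $9/4$ that $1+(\theta-1)\beta<\frac32$. For $\gamma=0.05$, the last two terms in Theorem~\ref{thm:mid} are then $o(p^{-3})$.

(c) Take $c=0.1$, $\xi=0.39$, $\theta=2.3$ and $\gamma=0.01$. Then $0.3<\beta<0.327$ and $h=7\beta-1.05$. The three terms in Theorem~\ref{thm:mid} are $O(n^{1.577})$, $O(n^{1.43})$ and $O(n^{1.577})$.

(d) We may assume $c<1$. Take $\xi=0$ and $\theta=3$ in Theorem~\ref{thm:mid}.
\end{proof}

For $k>n/\log n$, Lemma~\ref{lem:peel} gives expected time $O(k\log n)$.

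\section{Auxiliary Lemmas}

Besides the Chernoff and Hoeffding bounds and Wald's identity, we use two standard inequalities. By Ville's inequality, a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$. By Harris's inequality, increasing events of independent signs are nonnegatively correlated. We also rely on three known results.

\begin{fact}[{\cite[Sections VII.1 and VII.6]{Fel68}}]\label{fact:tail}
Let $Y$ be a sum of $r$ independent signs. For large $r$ and $1\le z\le\log r$, the probability that $Y\ge z\sqrt r$ lies between two positive absolute constants times $e^{-z^2/2}/z$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{FR10}}]\label{fact:fr}
There are a constant $C_0\ge1$ and an $O(m^2)$-time algorithm that, for large $m$ and $\kappa\ge C_0\sqrt m$, recovers the planted clique of $\G(m,\frac12,\kappa)$ with probability at least $2/3$. The algorithm is not given $\kappa$.
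\end{fact}

\begin{fact}[\cite{Ope26}; over the integers, \cite{Pas26}]\label{fact:mm}
For every $\theta>9/4$, two $m\times m$ integer matrices can be multiplied with $O(m^\theta)$ arithmetic operations.
\end{fact}

The algorithm in Fact~\ref{fact:mm} applies a fixed identity recursively, so on our inputs its numbers have $O(\log n)$ bits. It is used only in parts (b) and (c) of Theorem~\ref{thm:main}.

It remains to prove the graph properties needed by \textsc{Peel}.

\begin{lemma}\label{lem:quasi}
Let $k\ge\sqrt n$ and assume \eqref{eq:seed}. With probability $1-O(1/n)$:
\begin{enumerate}
\item[(P1)] $|\sum_{v\in K}A_{uv}|\le k/10$ for every $u\notin K$;
\item[(P2)] $|\sum_{v\in\Gamma(S)\setminus K}A_{uv}|\le k/10$ for every $S\subseteq K$ with $|S|\ge s$ and every $u\notin S$;
\item[(P3)] $K$ is the only clique of size $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $K$. By Hoeffding's inequality, (P1) fails with probability at most $2ne^{-k/200}$.

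Given (P1), any other $k$-clique has at most $0.55k$ vertices in $K$, and hence at least $0.45k$ outside $K$. A union bound shows that $[n]\setminus K$ contains such a clique with probability $e^{-\Omega(k^2)}$. This gives (P3).

For (P2), let $J=\lceil\log_2(20n/k)\rceil$. If $S\subseteq K$ has size $j\le J$, then $|\Gamma(S)\setminus K|$ is binomial with mean at most $n2^{-j}$, and $n2^{-j}\ge k/40$. By the Chernoff bound,
\begin{equation}\label{eq:size}
|\Gamma(S)\setminus K|\le2n2^{-j}
\end{equation}
holds for all these sets, except with probability $(n+1)^Je^{-k/120}=O(1/n)$. In that case $|\Gamma(S)\setminus K|\le k/10$ whenever $|S|\ge J$, by monotonicity, and (P2) is immediate for such $S$.

Now let $s\le|S|=j<J$ and $u\notin S$. Expose all pairs that meet $S$. They determine $\Gamma(S)$, and they include no pair $\{u,v\}$ with $v\notin K$. If \eqref{eq:size} holds for this $S$, the sum in (P2) consists of at most $2n2^{-j}$ independent signs. Its absolute value exceeds $k/10$ with probability at most
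\[
2\exp(-2^j\lambda/400)\le2n^{-(j+3)},
\]
by \eqref{eq:seed} and because $2^j/(j+3)$ increases with $j$. For each $j$ there are at most $n^{j+1}$ pairs $(S,u)$. These cases therefore contribute at most $2J/n^2$ to the failure probability.
\end{proof}

\end{document}
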